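# The noise-corrected Langevin algorithm matches Oracle Langevin at all times: a sharp bound in total variation

Claude

*Autonomous unpublished manuscript*

## Abstract

The noise-corrected Langevin algorithm of Hyvärinen samples using only the score function of data with added Gaussian noise. It is known to approximate Oracle Langevin, the Langevin algorithm run with the true score, for a single step and at each fixed frequency of the characteristic function. Here, we show that the approximation holds in total variation and for any number of steps. Suppose the target in $\mathbb R^d$ has an $L$-Lipschitz score and Poincaré constant $C_P$, and let $\kappa=1+LC_P$. For step size $\mu\le c/(\kappa Ld)$ and noise variance $\sigma^2\le2\mu$, the two algorithms started at the target stay within distance $O(\kappa L^2d\,\mu\sigma^2)$ forever. The same bound holds for their limiting distributions from any initialization. Neither log-concavity nor higher derivatives are needed, and the dependence on $\mu$, $\sigma$ and $d$ is optimal. We also compute the one-step error exactly, and find the necessary and sufficient condition for it to have the conjectured third order.

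## 1 Introduction

Denoising score matching (Vincent, 2011) learns the score function of the data after Gaussian noise has been added. A Langevin algorithm run with this score has two biases, one from the step size and one from the noise. Hyvärinen (2024) proposed a noise-corrected algorithm designed to remove the second bias while using only one noise level. Its natural benchmark is *Oracle Langevin*, which has the same step size but knows the noise-free score.

The main theorem of that paper compares the two algorithms over one step, in terms of characteristic functions, for targets with bounded score. Its experiments and Gaussian calculations suggest much more, namely that the two algorithms have nearly the same limiting distribution. This does not follow from the one-step result. Both chains immediately leave the target distribution, at which the comparison was made, and a bound at each fixed frequency does not control the probabilities of events.

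We prove this stronger statement. The bias due to the noise is at most of the order of the *product* of the step size and the noise variance, in total variation and uniformly in time. The only smoothness needed is a Lipschitz score, and a matching lower bound holds even for smooth, strongly log-concave targets. The starting point is an exact formula for the derivative of the algorithm with respect to the noise level, which also settles the one-step problem.

## 2 Background

We first fix notation, and then recall the algorithm and what is known about it.

### 2.1 Noisy-data score functions

Let $p$ be the target pdf on $\mathbb R^d$. We measure the noise level by $\tau=\sigma^2/2$, and write $P_\tau=e^{\tau\Delta}$ for convolution with $\mathcal N(0,2\tau I)$. Define
$$p_\tau=P_\tau p,\qquad \Psi_\tau=\nabla\log p_\tau,\qquad A_\tau=\nabla^2\log p_\tau,\qquad \mathcal I_\tau=\mathbb E_{p_\tau}[\Psi_\tau\Psi_\tau^T].$$
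Thus $\Psi_0$ is the true score and $\Psi_\tau$ is the noisy-data score. If $x\sim p$ has finite Fisher information and $\tilde x$ is its noisy version, then
$$\Psi_\tau(\tilde x)=\mathbb E[\Psi_0(x)\mid\tilde x].\tag{1}$$

The symbol $|\cdot|$ is the Euclidean norm of the entries of a vector, matrix or tensor, and $A:B=\operatorname{tr}(A^TB)$. We write $\rho(f)=\int f\,d\rho$. A number $C_P\in(0,\infty]$ is a *Poincaré constant* of $p$ if $\operatorname{Var}_p(f)\le C_P\,\mathbb E_p|\nabla f|^2$ for all smooth $f$. The value $\infty$ is always allowed.

### 2.2 Noise-corrected Langevin algorithm

Fix a step size $\mu$ and let $T_\tau(y)=y+\mu\Psi_\tau(y)$. For $0\le\tau\le\mu$, the algorithm is
$$\tilde x_n=x_n+\sqrt{2\tau}\,Z_n,\qquad x_{n+1}=T_\tau(\tilde x_n)+\sqrt{2(\mu-\tau)}\,Z_n',\tag{2}$$
with independent standard Gaussian vectors $Z_n,Z_n'$. The case $\tau=0$ is Oracle Langevin, and the case $\tau=\mu$ is *half-denoising*. As noted by Hyvärinen (2024), the sequence $\tilde x_n$ is an ordinary Langevin iteration for $p_\tau$ with step size $\mu$.

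We denote by $\rho_n^\tau$ the distribution of $x_n$ when $x_0\sim p$, and by $\hat\rho_n^\tau$ its characteristic function.

### 2.3 Existing guarantees

Assume that $|\Psi_0|\le C_\Psi$, and that $p$ and its first two derivatives are square-integrable. Theorem 2 of Hyvärinen (2024) states that, for fixed $\xi$,
$$\hat\rho_1^\tau(\xi)-\hat\rho_1^0(\xi)=O\big(\max(\mu^3C_\Psi^3|\xi|^3,\ \mu^3|\xi|^2,\ \mu^2C_\epsilon|\xi|^2)\big),\tag{3}$$
where $C_\epsilon$ measures the discrepancy between $(p_\tau,\Psi_\tau)$ and $(p,\Psi_0)$. It is conjectured there that the error is of order $\mu^3$, under regularity conditions that are left open.

Beyler and Bach (2025) compare one half-denoising step with $p$ itself. They obtain an error $O(\sigma^4)$ for characteristic functions under finite Fisher information. They obtain the same order in Wasserstein distance under moment conditions on three derivatives of $\log p$.

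## 3 Accuracy of the noise correction

### 3.1 Semi-heuristic argument

The following formal calculation predicts the answer; the proofs do not rely on it. Put $Q_\tau=\Delta\log p_\tau+\frac12|\Psi_\tau|^2$. To first order in $\mu$, the Langevin iteration for $p_\tau$ has the stationary pdf
$$p_\tau+\tfrac\mu2\,p_\tau(Q_\tau-\mathbb E_{p_\tau} Q_\tau).$$
The noise correction deconvolves this pdf. Its success therefore depends on how nearly $p_\tau Q_\tau$ solves the heat equation. A direct calculation gives
$$(\partial_\tau-\Delta)(p_\tau Q_\tau)=p_\tau|A_\tau|^2,$$
which is the Euclidean identity behind the entropy formulas of Perelman (2002) and Ni (2004). Hence the limiting distributions $\pi^\tau$ of (2) should satisfy
$$\pi^\tau-\pi^0\approx\frac{\mu\sigma^2}{4}\,p\,\big(|A_0|^2-\mathbb E_p|A_0|^2\big).\tag{4}$$
All third and fourth derivatives of $\log p$ have cancelled. This suggests a bound of order $L^2d\,\mu\sigma^2$ for any $L$-Lipschitz score. The neglected terms do contain higher derivatives, so a proof needs a different method.

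### 3.2 Rigorous analysis

We begin with a single step. The following is proven in Appendix A.

**Theorem 1.** *Assume that $p$ has finite Fisher information. For all $0\le\tau\le\mu$ and all $\xi$,*
$$\hat\rho_1^\tau(\xi)-\hat\rho_1^0(\xi)=\mu^2\int_0^\tau e^{-(\mu-t)|\xi|^2}\,\mathbb E_{p_t}\big[|A_t\xi|^2e^{i\xi\cdot T_t}\big]\,dt,\tag{5}$$
*and*
$$\sup_{\xi\ne0}\frac{|\hat\rho_1^\tau(\xi)-\hat\rho_1^0(\xi)|}{|\xi|^2}=\frac{\mu^2}{2}\,\|\mathcal I_0-\mathcal I_\tau\|_{\rm op}.\tag{6}$$
*If $p$ is positive and $C^2$, then (6) is $O(\mu^2\sigma^2)$ as $\sigma\to0$ if and only if $\mathbb E_p|\nabla^2\log p|^2<\infty$.*

This replaces (3) by an equality and removes the assumption of a bounded score. Our main result, proven in Appendices B and C, concerns the whole run of the algorithm.

**Theorem 2.** *There are universal constants $c,C>0$ with the following property. Let $p$ be a positive $C^1$ pdf with $L$-Lipschitz score and Poincaré constant $C_P\in(0,\infty]$. Let $n\ge1$ and*
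$$\kappa=1+L\min(n\mu,\,C_P).$$
*Assume $\mu\le c/(\kappa Ld)$ and $\sigma^2=2\tau\le2\mu$. Then, for every bounded measurable $f$,*
$$|\rho_n^\tau(f)-\rho_n^0(f)|\le C\kappa L^2d\,\mu\sigma^2\,\sup_{0\le t\le\tau}\sqrt{\operatorname{Var}_{p_t}(f)}.\tag{7}$$
*In particular,*
$$\operatorname{TV}(\rho_n^\tau,\rho_n^0)\le C\kappa L^2d\,\mu\sigma^2.$$

With $C_P=\infty$, the theorem covers every target with Lipschitz score over a finite time horizon. With $C_P<\infty$, it is uniform in $n$, and the initialization can be forgotten in the limit.

**Corollary 1.** *Assume in addition that $C_P<\infty$, and that the step size condition holds with $\kappa=1+LC_P$. For each $\tau\in[0,\mu]$, the algorithm converges in total variation, from every initial distribution, to a distribution $\pi^\tau$, and*
$$\operatorname{TV}(\pi^\tau,\pi^0)\le C\kappa L^2d\,\mu\sigma^2.$$

At finite times, some condition on the initialization is necessary. For a standard Gaussian target, the two algorithms multiply the mean by $1-\mu/(1+\sigma^2)$ and by $1-\mu$ at each step. A non-zero initial mean therefore gives a transient difference of order $\sigma^2$.

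The next result, proven in Appendix D, shows that the factor $d\mu\sigma^2$ cannot be improved.

**Theorem 3.** *There is a universal $c'>0$ such that, for every $d$, some smooth pdf with $-2I\preceq\nabla^2\log p\preceq-\frac12I$ satisfies*
$$\operatorname{TV}(\pi^\tau,\pi^0)\ge c'd\,\mu\sigma^2$$
*for all sufficiently small $\mu$ (depending on $d$) and all $0<\sigma^2=2\tau\le2\mu$.*

For a standard Gaussian target, the total variation bias due to the step size has order $\mu\sqrt d$, and the bias due to uncorrected noise has order $\sigma^2\sqrt d$. For well-conditioned targets, the worst-case noise bias left after the correction thus has the order of the product of these two quantities.

### 3.3 Special case: Sampling by half-denoising

For $\mu=\sigma^2/2$, Theorem 2 says that iterated half-denoising stays within $O(\kappa L^2d\,\sigma^4)$ of Oracle Langevin. Oracle Langevin is in general at distance of order $\sigma^2$ from $p$. Hence the two algorithms have the same leading-order bias on every event. Hyvärinen (2024) established this agreement for Gaussian targets and observed it numerically for Gaussian mixtures.

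## 4 Related methods and future directions

Liang (2025a) analyzes half-denoising and a higher-order denoiser for general noise distributions, and Liang (2025b) constructs denoisers of arbitrary order in one dimension. Like Beyler and Bach (2025), these works start from an exact sample of $p_\tau$, which a Langevin iteration with positive step size does not provide. Hurault et al. (2025) analyze score matching followed by sampling in the Gaussian setting.

The bias of the ordinary Langevin algorithm has been studied by Vempala and Wibisono (2019), among many others. Pedrotti and Whalley (2026) prove a Wasserstein bias of the optimal order $\mu\sqrt d$ for strongly log-concave targets with Lipschitz score. Any comparison of $\pi^\tau$ and $\pi^0$ through their distances to $p$ is limited to first order. So are bounds in terms of the difference between two drifts, such as those of Renaud et al. (2023). Weak error expansions (Talay and Tubaro, 1990; Mattingly et al., 2010) can detect the cancellation in (4), but they require higher derivatives of the score. We use them only for the lower bound.

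Two tools in our proof have close precedents. The spectral function of the Langevin generator in Lemma 5 is essentially the one in the discrete Poisson equation of Pedrotti and Whalley (2026). The interpolation in Lemma 6 adapts the commutator method of Ambrosio and Trevisan (2014).

We do not claim that the dependence on $\kappa$ or the range of step sizes is optimal. We also assume that the noisy-data score is known exactly. These points are left for future work.

## 5 Conclusion

For targets with a Lipschitz score and a Poincaré inequality, the noise correction reduces the bias due to the noisy-data score from order $\sigma^2$ to order $\mu\sigma^2$. This holds in total variation, at every iteration from the target and in the limit from any initialization. The order is optimal, as is the linear dependence on the dimension.

## A Proof of Theorem 1

Write $\operatorname{div}_qv=q^{-1}\operatorname{div}(qv)$ and $(\nabla v)_{ij}=\partial_iv_j$. Let $C_b^\infty$ denote the smooth functions that are bounded together with each derivative. The transition operator of (2) is
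$$K_\tau f=P_\tau\big[(P_{\mu-\tau}f)\circ T_\tau\big].$$
For $f\in C_b^\infty$ and $0<\tau<\mu$, put
$$F=P_{\mu-\tau}f,\quad u=F\circ T_\tau,\quad V=(\nabla F)\circ T_\tau,\quad W=(\nabla^2F)\circ T_\tau,\quad J=I+\mu A_\tau.\tag{8}$$
Then $\nabla u=JV$ and $\nabla V=JW$. The heat equation gives $\partial_\tau F=-\Delta F$ and $\partial_\tau\Psi_\tau=\Delta\Psi_\tau+2A_\tau\Psi_\tau$. By the chain rule,
$$(\partial_\tau+\Delta)u=(J^2-I):W+2\mu(\Delta\Psi_\tau+A_\tau\Psi_\tau)\cdot V.$$
On the other hand,
$$\operatorname{div}_{p_\tau}(A_\tau V)=(\Delta\Psi_\tau+A_\tau\Psi_\tau)\cdot V+A_\tau J:W.$$
Since $J^2-I=2\mu A_\tau J-\mu^2A_\tau^2$, we obtain the basic identity
$$(\partial_\tau+\Delta)u=2\mu\operatorname{div}_{p_\tau}(A_\tau V)-\mu^2A_\tau^2:W.\tag{9}$$
The divergence has mean zero under $p_\tau$, and $\rho_1^\tau(f)=\int p_\tau u$. Therefore
$$\frac{d}{d\tau}\rho_1^\tau(f)=-\mu^2\,\mathbb E_{p_\tau}[A_\tau^2:W].\tag{10}$$

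To justify the differentiation and the integrations by parts, note that each ratio $\partial^\alpha p_\tau/p_\tau$ is a conditional expectation of a Hermite polynomial of the noise. It thus has all moments under $p_\tau$, locally uniformly in $\tau>0$. Every integrand above is $p_\tau$ times a polynomial in these ratios with bounded coefficients.

Now realize the noise as $\sqrt2B_\tau$ for a Brownian motion $B$. By (1) and martingale convergence, $\Psi_\tau(x+\sqrt2B_\tau)\to\Psi_0(x)$ in $L^2$ as $\tau\to0$. Thus $\rho_1^\tau(f)$ and $\mathcal I_\tau$ are continuous on $[0,\mu]$. Integrating (10) for $f(x)=e^{i\xi\cdot x}$ gives (5).

Since both $p_t$ and $\xi\cdot\nabla p_t$ solve the heat equation,
$$(\partial_t-\Delta)\big(p_t(\xi\cdot\Psi_t)^2\big)=-2p_t|A_t\xi|^2.$$
Integration gives the classical formula $\mathcal I_0-\mathcal I_\tau=2\int_0^\tau\mathbb E_{p_t}[A_t^2]\,dt$. Hence (5) implies "$\le$" in (6). Letting $\xi\to0$ along a leading eigenvector gives equality.

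It remains to determine when $\int_0^\tau\mathbb E_{p_t}|A_t|^2dt=O(\tau)$. If $p$ is positive and $C^2$, then $p_t|A_t|^2\to p|A_0|^2$ pointwise. Fatou's lemma shows that $\mathbb E_p|A_0|^2<\infty$ is necessary.

Conversely, assume this condition. Take a smooth compactly supported cutoff $0\le\chi\le1$, and put $m=\|\chi\Psi_0\|_{L^4(p)}$. Integration by parts gives
$$m^4=-\mathbb E_p\operatorname{div}(\chi^4|\Psi_0|^2\Psi_0)\le(\sqrt d+2)\,m^2\|A_0\|_{L^2(p)}+4m^3\|\nabla\chi\|_\infty.$$
Letting $\chi\to1$ shows that $\Psi_0\in L^4(p)$. Finally,
$$A_t(\tilde x)=\mathbb E\big[(A_0+\Psi_0\Psi_0^T)(x)\mid\tilde x\big]-(\Psi_t\Psi_t^T)(\tilde x),$$
so $\mathbb E_{p_t}|A_t|^2$ is bounded in $t$ by (1) and Jensen's inequality. $\square$

## B Main proof of Theorem 2

In Appendices B and C, the symbols $\lesssim$ and $O(\cdot)$ hide only universal constants. Define
$$\Theta=\kappa/L,\qquad\beta=L\sqrt{\mu d},\qquad\varepsilon=\beta\sqrt\Theta=\sqrt{\kappa Ld\mu}\le\sqrt c.$$
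We often use $\mu L\le\beta\sqrt\mu\le\mu Ld\le\varepsilon^2$. The goal is to show that, for $f\in C_b^\infty$ and $0<\tau<\mu$,
$$\Big|\frac d{d\tau}\rho_n^\tau(f)\Big|\lesssim L\varepsilon^2\,\omega(\tau)\sqrt{\operatorname{Var}_{p_\tau}(f)},\qquad\omega(\tau)=\sqrt{\frac{\mu}{\mu-\tau}}.\tag{11}$$

**Reductions.** The map $(\tau,y)\mapsto\Psi_\tau(y)$ is continuous. Using the same Gaussian vectors in (2) for all $\tau$ then shows that $\rho_n^\tau(f)$ is continuous on $[0,\mu]$. Since $\int_0^\tau\omega\le2\tau$, integrating (11) gives (7).

The integrated inequality extends to bounded measurable $f$, because $C_c^\infty$ is dense in $L^2$ of the finite measure $\rho_n^\tau+\rho_n^0+\int_0^\tau\omega(t)p_t\,dt$.

We may assume that $p$ has all moments. This is automatic if $C_P<\infty$. Otherwise, apply the result with $C_P=\infty$ to the pdf proportional to $p(x)e^{-a|x|^2}$, and let $a\to0$ in the integrated inequality for $f\in C_b^\infty$. The scores at each noise level converge locally uniformly, so the chains converge weakly for fixed $n$. The Lipschitz constant is $L+2a$, which is accommodated by decreasing $c$.

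**Notation.** Fix $\tau\in(0,\mu)$. Write $q=p_\tau$ and $\varphi=\log q$, and drop the index from $\Psi,A,T$. From now on, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(q)$, and $\|\cdot\|_r$ to $L^r(q)$. Operators act componentwise on vectors and matrices. Define
$$\mathcal L=\Delta+\Psi\cdot\nabla,\quad\Lambda=-\mathcal L,\quad S_t=e^{t\mathcal L},\quad S=S_\mu,\quad Ug=(P_\mu g)\circ T.$$
Here $\Lambda$ is self-adjoint and non-negative, with $\|\nabla g\|=\|\Lambda^{1/2}g\|$. The operator $U$ is one Langevin iteration for $q$, so $\tilde x_k$ has pdf $h_kq$, where $h_k=(U^*)^k1$.

By Lemma 1 below, $\|A\|_{\rm op}\le2L$, all derivatives of $A$ are bounded, and $\Lambda$ has spectral gap at least $\lambda=1/(2C_P)$, where $\lambda\mu\le1$. Thus $U$ and $S_t$ preserve $C_b^\infty$, as well as the smooth functions with polynomially bounded derivatives. We calculate on these classes and extend bounds by density. Put
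$$\gamma_j=\frac{e^{-\lambda\mu j/4}}{\sqrt{(j+1)\mu}},\qquad\text{so that}\qquad\mu\sum_{j=0}^n\gamma_j\lesssim\sqrt\Theta.\tag{12}$$

**The derivative in the noise level.** Adding a constant to $f$ does not change either side of (11). We may thus assume $q(f)=0$ and $\|f\|=1$.

Let $u_j,V_j,W_j$ be the quantities (8) for the function $K_\tau^jf$. Then $u_j=U^ju_0$ and $V_j=J^{-1}\nabla u_j$. For $j\ge1$ we also have $W_j=(\nabla^2P_\mu u_{j-1})\circ T$.

Since $\partial_\tau K_\tau f=P_\tau(\partial_\tau+\Delta)u$, the product rule for $K_\tau^n$ and (9) give
$$\frac d{d\tau}\rho_n^\tau(f)=-2\mu\sum_{k+j=n-1}\langle\nabla h_k,AV_j\rangle-\mu^2\sum_{k+j=n-1}\langle h_k,A^2:W_j\rangle.\tag{13}$$

We collect the estimates supplied by Appendix C. Lemma 2 gives
$$\|u_0\|\lesssim1,\qquad\|V_0\|\lesssim(\mu-\tau)^{-1/2},\qquad\|W_0\|\lesssim(\mu-\tau)^{-1}.$$
Lemma 4 gives, for $1\le j\le n$,
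$$\|\nabla u_j\|+\|\nabla S^ju_0\|\lesssim\gamma_j,\qquad\|\nabla(u_j-S^ju_0)\|\lesssim\varepsilon\gamma_j.$$
Define the following approximation of $h_k-1$:
$$H_k=S^k\varphi-\varphi+\mu\sum_{i=1}^k\Lambda S^i\varphi.\tag{14}$$
Lemma 5 gives, for $0\le k\le n$,
$$\|h_k-1\|\lesssim\varepsilon,\quad\|\nabla(h_k-H_k)\|\lesssim\beta\varepsilon,\quad\|\nabla H_k\|\lesssim\beta,\quad\|\nabla(H_n-H_k)\|\lesssim\frac{\beta}{\sqrt{k+1}}.\tag{15}$$
Finally, put $w_m=\mu\sum_{j=1}^mS^ju_0$ for $m\le n$, with empty sums equal to zero. Then
$$\|\Lambda w_m\|\lesssim1,\qquad\|\nabla w_m\|\lesssim\sqrt\Theta,\qquad\|\nabla^2w_m\|\lesssim\sqrt\kappa.\tag{16}$$
The first bound follows from $\sum_{j\ge1}ae^{-ja}\le1$, the second from (12), and the third from Bochner's identity
$$\|\nabla^2g\|^2=\|\Lambda g\|^2+\langle\nabla g,A\nabla g\rangle.\tag{17}$$

**First sum in (13).** The term $j=0$ is $O(L\beta\sqrt\mu\,\omega)$. In the terms $j\ge1$ we make four successive replacements.

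1. Replacing $J^{-1}$ by $I$ costs $O(\beta L\cdot\mu L\cdot\sqrt\Theta)$.
2. Replacing $\nabla h_k$ by $\nabla H_k$ costs $O(\beta\varepsilon\cdot L\sqrt\Theta)$.
3. Replacing $u_j$ by $S^ju_0$ costs $O(\beta L\cdot\varepsilon\sqrt\Theta)$.
4. Replacing $H_k$ by $H_n$ costs at most a constant times
$$L\beta\sqrt\mu\sum_{k+j=n-1}\frac1{\sqrt{(k+1)(j+1)}}\lesssim L\beta\sqrt\mu.$$

Each cost is $O(L\varepsilon^2)$. What remains is $-2\langle\nabla H_n,A\nabla w_{n-1}\rangle$. The Cauchy–Schwarz inequality would only bound this by $O(L\varepsilon)$. Lemma 6 exhibits a cancellation and bounds it by $O(\sqrt\kappa L^2d\mu)=O(L\varepsilon^2)$.

**Second sum in (13).** We have $|A^2|\lesssim L^2\sqrt d$, and Lemma 2 gives
$$\|(\nabla^2P_\mu g)\circ T\|\lesssim\min\big(\mu^{-1}\|g\|,\ \mu^{-1/2}\|\nabla g\|,\ \|\nabla^2g\|\big).$$
The term $j=1$ is therefore $O(\mu L^2\sqrt d)$. In the terms $j\ge2$, replace $h_k$ by $1$ and then $u_{j-1}$ by $S^{j-1}u_0$. Each replacement costs at most a constant times
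$$\mu^2L^2\sqrt d\;\varepsilon\,\mu^{-1/2}\sum_{j\le n}\gamma_j\lesssim L\varepsilon^2.$$
What remains is $-\mu\langle A^2,(\nabla^2P_\mu w_{n-2})\circ T\rangle$, which is $O(\mu L^2\sqrt{d\kappa})$ by (16).

If $\tau\le\mu/2$, the term $j=0$ is $O(\mu L^2\sqrt d)$. If $\tau>\mu/2$, write $A^2:W_0=B:\nabla V_0$ with $B=A^2J^{-1}$. Lemma 1 gives $\|B\|_{\rm op}\lesssim L^2$ and $|\operatorname{div}B|\lesssim L^2d/\sqrt\mu$. For any $h\in H^1(q)$, the identity
$$\|h\Psi\|^2=-2\langle\nabla h,h\Psi\rangle-\langle h^2,\operatorname{tr}A\rangle$$
implies $\|h\Psi\|\lesssim\|\nabla h\|+\sqrt{Ld}\,\|h\|$. Integrating by parts with $h=h_{n-1}$, we get
$$\mu^2|\langle hB,\nabla V_0\rangle|\lesssim\mu^2L^2\Big(\beta+\sqrt{Ld}+\frac d{\sqrt\mu}\Big)\|V_0\|\lesssim\mu L^2d\,\omega.$$

**Putting the results together.** Every term in (13) is $O(L\varepsilon^2\omega)$. This proves (11) and the Theorem. $\square$

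**Proof of Corollary 1.** The estimates now hold for all $n$, with $\lambda>0$. For $0<\tau<\mu$, the proof of Lemma 5 shows $\|h_{l+1}-h_l\|\lesssim\beta\mu\gamma_l$, which is summable. Since $\rho_{l+1}^\tau$ is the image of $h_lq$ under a fixed Markov kernel, it converges in total variation. By (11), the map $\tau\mapsto\rho_n^\tau$ is continuous in total variation uniformly in $n$, so convergence also holds for $\tau=0$ and $\tau=\mu$.

The limits $\pi^\tau$ are invariant and inherit the bound of Theorem 2. The chain $\tilde x_n$ has an everywhere positive transition density and the invariant distribution $P_\tau\pi^\tau$. It therefore converges in total variation from every initial distribution (Tierney, 1994), and so does $x_n$. $\square$

## C Lemmas used in Theorem 2

We keep the assumptions and notation of Appendix B, with $c$ sufficiently small. The first Lemma collects standard smoothing estimates.

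**Lemma 1.** *We have $\|A\|_{\rm op}\le2L$, $|\nabla A|\le4L\sqrt{d/\tau}$, $\|\Psi\|_4\lesssim\sqrt{Ld}$ and $\|\Lambda\varphi\|\lesssim L\sqrt d$. All derivatives of $A$ are bounded, locally uniformly in $\tau>0$. Moreover $C_P\ge1/L$, and $2C_P$ is a Poincaré constant of $q$.*

*Proof.* Given $\tilde x=y$, the distribution of $x$ is strongly log-concave with parameter $1/(2\tau)-L\ge1/(4\tau)$. It therefore has Poincaré constant $4\tau$. Let $\bar x$ be $x$ minus its conditional mean. Differentiating (1) gives, in terms of conditional covariances,
$$A=\frac{\operatorname{Cov}(\Psi_0(x),x)}{2\tau},\qquad\nabla^2\Psi_i=\frac{\operatorname{Cov}\big((\Psi_0)_i(x),\bar x\bar x^T\big)}{4\tau^2}.$$
For a unit vector $e$ and a symmetric matrix $M$ with $|M|=1$, the conditional Poincaré inequality gives
$$\operatorname{Var}(e\cdot x)\le4\tau,\qquad\operatorname{Var}(e\cdot\Psi_0(x))\le4\tau L^2,\qquad\operatorname{Var}(\bar x^TM\bar x)\le64\tau^2.$$
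The first two bounds follow by Cauchy–Schwarz. Higher derivatives are multiples of conditional cumulants of $x$, which are bounded uniformly in $y$.

Integration by parts gives $\|\Psi\|^2\le2Ld$ and $\|\Psi\|_4^4\le2L(d+2)\|\Psi\|^2$. Then (17) gives the bound on $\Lambda\varphi$.

The Cramér–Rao inequality gives $C_P\ge\operatorname{Var}_p(x_1)\ge1/L$. Poincaré constants add under convolution, and $C_P+2\tau\le2C_P$. $\square$

**Lemma 2.** *Let $0<t\le a\le\mu$, let $Y=x+a\Psi(x)+\sqrt{2t}Z$ with $Z$ standard Gaussian, and put $Ng(x)=(\mathbb E|g(Y)|^{6/5})^{5/6}$. For $r\in\{4/3,2\}$,*
$$\|(1+\sqrt a|\Psi|)\,Ng\|_r\lesssim\|g\|_r.$$
*Consequently, $\|(\nabla^mP_tg)\circ T\|\lesssim t^{-(m-i)/2}\|\nabla^ig\|$ for $0\le i\le m\le2$.*

*Proof.* Put $s=5r/6>1$, and let $G_t$ be the pdf of $\mathcal N(0,2tI)$. The operator $g\mapsto\mathbb Eg(Y)$ on $L^s(q)$ is isometrically equivalent to the operator on $L^s(dx)$ with kernel
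$$k(x,y)=\big(q(x)/q(y)\big)^{1/s}\,G_t(y-x-a\Psi(x)).$$
We have $\varphi(x)-\varphi(y)\le-\Psi(x)\cdot(y-x)+L|y-x|^2$. Put $e=y-x-(a-2t/s)\Psi(x)$, and note that $|a-2t/s|\le a$. Completing the square gives
$$k(x,y)\le\exp\big(-a|\Psi(x)|^2(s^{-1}-s^{-2}-2L\mu)\big)\;e^{2L|e|^2}G_t(e).$$
The first factor absorbs the weight $(1+\sqrt a|\Psi|)^{6/5}$. The remaining factor has integral $(1-8Lt)^{-d/2}\lesssim1$ in $y$.

For fixed $y$, the map $x\mapsto e$ is a diffeomorphism with absolute Jacobian at least $(1-2L\mu)^d\gtrsim1$. So the integral in $x$ is also $O(1)$. Schur's test, applied to $|g|^{6/5}$, proves the first claim.

For the second claim, take $a=\mu$ and use
$$(\nabla P_tg)\circ T=\frac{\mathbb E[g(Y)Z]}{\sqrt{2t}},\qquad(\nabla^2P_tg)\circ T=\frac{\mathbb E[g(Y)(ZZ^T-I)]}{2t}.$$
The inner product of $Z$ with a unit vector, or of $ZZ^T-I$ with a matrix of norm one, has sixth moment $O(1)$. Hölder's inequality gives the case $i=0$. Apply this case to the components of $\nabla^ig$ for the others. $\square$

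Next we compare one iteration with the diffusion. For $0<t\le\mu$, let $Y_t=x+t\Psi(x)+\sqrt2B_t$, and define
$$U_tg(x)=\mathbb Eg(Y_t),\qquad\mathcal E_t=U_t-S_t,\qquad\mathcal E=\mathcal E_\mu=U-S,$$
$$D_tv(x)=\mathbb E\big[(\Psi(x)-\Psi(Y_t))\cdot v(Y_t)\big].$$
Itô's formula for $(S_{t-s}g)(Y_s)$ gives
$$\mathcal E_tg=\int_0^tD_s\nabla S_{t-s}g\,ds.\tag{18}$$

**Lemma 3.** *For $0<t\le\mu$ and $r\in\{4/3,2\}$:*

*(a) $\|\mathcal E_tg\|_r\lesssim\beta\sqrt\mu\,\|g\|_r$;*

*(b) $\|\mathcal Eg\|+\sqrt\mu\,\|\nabla\mathcal Eg\|\lesssim\beta\min(\sqrt\mu\,\|g\|,\ \mu\|\nabla g\|)$;*

*(c) $\|\nabla\mathcal E^*g\|\lesssim\beta\|g\|$.*

*Proof.* Write $B_t=\sqrt tZ$ and $R=\Psi(x)-\Psi(Y_t)$. Then
$$(\mathbb E|R|^{12})^{1/12}\lesssim L\sqrt{td}\,(1+\sqrt t|\Psi(x)|),\qquad|\nabla_ZR|\lesssim L\sqrt{td}.$$
Gaussian integration by parts gives
$$\nabla D_tv=A\,U_tv+\frac{(I+tA)\,\mathbb E[Z\,(R\cdot v(Y_t))]}{\sqrt{2t}},\qquad D_t\nabla g=\frac{\mathbb E[g(Y_t)(Z\cdot R-\operatorname{div}_ZR)]}{\sqrt{2t}}.$$
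Meyer's inequality (Nualart, 2006, Section 1.5) states that, with a constant independent of the dimension,
$$\mathbb E|Z\cdot R-\operatorname{div}_ZR|^6\lesssim\mathbb E|R|^6+\mathbb E|\nabla_ZR|^6.$$
Apply Hölder's inequality with exponents $6$ and $6/5$, testing $\nabla D_tv$ against a unit vector, and then Lemma 2. This yields
$$\|D_tv\|+\sqrt\mu\,\|\nabla D_tv\|\lesssim\beta\|v\|,\qquad\|D_t\nabla g\|_r\lesssim L\sqrt d\,\|g\|_r.$$
Now use (18). Part (a) follows because $S_t$ is a contraction on $L^r(q)$. Part (b) follows from $\|\nabla S_tg\|\le\min(t^{-1/2}\|g\|,\|\nabla g\|)$. Part (c) follows from the same bound and $\mathcal E^*=\int_0^\mu S_{\mu-t}(D_t\nabla)^*dt$. $\square$

**Lemma 4.** *For $1\le j\le n$,*
$$\|\nabla S^jg\|+\|\nabla U^jg\|\lesssim\gamma_j\|g\|,\qquad\|\nabla(U^j-S^j)g\|\lesssim\varepsilon\gamma_j\|g\|.$$

*Proof.* Put $\gamma_j'=\gamma_je^{-\lambda\mu j/4}$. The spectral theorem gives $\|\nabla S^jg\|\lesssim\gamma_j'\|g\|$ for $j\ge1$. Together with Lemma 3(b), this gives, for all $m\ge0$,
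$$\|\nabla S^m\mathcal Eg\|\lesssim\gamma_m'\,\beta\min(\sqrt\mu\|g\|,\mu\|\nabla g\|).$$
Let $M=\max_{1\le i\le n}\|\nabla U^ig\|/\gamma_i$, which is finite by Lemma 2. Use the expansion $U^j-S^j=\sum_{i<j}S^{j-1-i}\mathcal EU^i$, the elementary bound $\gamma'_{m-i}\gamma_i\lesssim\gamma_m\gamma_{\min(i,m-i)}$, and (12). We obtain
$$\|\nabla(U^j-S^j)g\|\lesssim\beta\sqrt\mu\,\gamma_{j-1}'\|g\|+\beta\mu M\sum_{i=1}^{j-1}\gamma_{j-1-i}'\gamma_i\lesssim\varepsilon\gamma_j(\|g\|+M).$$
Thus $M\lesssim\|g\|+\varepsilon M$. For small $c$ this implies $M\lesssim\|g\|$, and both claims follow. $\square$

The last two Lemmas use the commutation rule $\nabla\mathcal L=(\mathcal L+A)\nabla$. It gives
$$\nabla S_z\varphi-S_z\Psi=\int_0^zS_{z-\zeta}A\nabla S_\zeta\varphi\,d\zeta$$
for $z>0$, and hence for $\operatorname{Re}z>0$ by analytic continuation. Since $\|\nabla S_\zeta\varphi\|\le\|\Psi\|$, we have
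$$\|\nabla S_z\varphi-S_z\Psi\|\lesssim|z|L^{3/2}\sqrt d,\qquad\|\nabla\Lambda S\varphi-\Lambda S\Psi\|\lesssim L^{3/2}\sqrt d.\tag{19}$$
The second bound follows from the first by Cauchy's estimate at $z=\mu$.

**Lemma 5.** *The bounds (15) hold.*

*Proof.* Put $R_m=\sum_{i<m}S^i$, so that $H_k=R_kH_1$. The function $H_1$ is obtained from $\varphi$ by the spectral multiplier $e^{-a}(1+a)-1$, where $a=\mu\Lambda$. The absolute value of this multiplier is at most $\min(a^2,1)$. Hence
$$\|\nabla S^iH_1\|\le\sqrt\mu\,\|\Lambda\varphi\|\sup_{a>0}\frac{e^{-ia}\min(a^2,1)}{\sqrt a}\lesssim\frac\beta{(i+1)^{3/2}}.$$
Summing over $i$ proves the last two bounds in (15).

Let $\delta_l=h_{l+1}-h_l$, so that $\langle\delta_l,g\rangle=\langle1,\mathcal EU^lg\rangle$. Lemmas 3(b) and 4 give $\|\delta_l\|\lesssim\beta\mu\gamma_l$. Therefore $\sum_{l<n}\|\delta_l\|\lesssim\varepsilon$, which proves the first bound.

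For the second bound, define
$$\|y\|_*=\|\nabla y\|+\mu^{-1}\sup_{\|\nabla g\|\le1}\langle y,g\rangle.$$
Since $\sum_{i\ge0}e^{-ia}\le1+1/a$, we have $\|\nabla R_my\|\le\|y\|_*$. By Lemma 3(b,c), $\|\mathcal E^*y\|_*\lesssim\beta\|y\|$. Solving the recursion $h_{i+1}=Sh_i+\mathcal E^*h_i$ gives
$$h_k-1=R_k\delta_0+\sum_{l<k}R_{k-1-l}\,\mathcal E^*\delta_l.$$
The gradient of the last sum has norm $O(\beta\varepsilon)$. It thus suffices to prove
$$\|\delta_0-H_1\|_*\lesssim\beta\varepsilon.\tag{20}$$

For a vector field $v$, the definitions give
$$\langle1,D_tv\rangle=\langle S_t\Psi-\Psi,v\rangle+\langle\Psi,\mathcal E_tv\rangle-\langle1,\mathcal E_t(\Psi\cdot v)\rangle.$$
By Lemma 3(a) with $r=2$ and $r=4/3$, the last two terms are $O(\beta\sqrt\mu\,\|\Psi\|_4\|v\|)=O(\beta\varepsilon\|v\|)$. Using (19), we obtain
$$\langle1,D_tv\rangle=\langle\nabla(S_t\varphi-\varphi),v\rangle+O(\beta\varepsilon\|v\|).\tag{21}$$
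Inserting this in (18) gives
$$\langle\delta_0,g\rangle=\int_0^\mu\langle\Lambda(S_t\varphi-\varphi),S_{\mu-t}g\rangle\,dt+O(\mu\beta\varepsilon\|\nabla g\|).$$
The integral equals $\langle H_1,g\rangle$. This controls the second part of the norm in (20).

For the gradient part, take a vector field $v\in C_c^\infty$. We have
$$\langle\nabla\delta_0,v\rangle=-\langle1,U\operatorname{div}v\rangle-\langle1,U(\Psi\cdot v)\rangle,$$
$$0=\langle1,\operatorname{div}_q(Uv)\rangle=\langle\Psi,Uv\rangle+\langle1,U\operatorname{div}v\rangle+\mu\langle A,U\nabla v\rangle.$$
Adding these identities gives
$$\langle\nabla\delta_0,v\rangle=\langle1,D_\mu v\rangle+\mu\langle A,U\nabla v\rangle.$$
By Lemmas 2 and 3(b), the matrix field $U\nabla v-\nabla Sv=\nabla\mathcal Ev-\mu A\,U\nabla v$ has norm $O(\beta\|v\|)$. Also $\mu\|A\|\lesssim\varepsilon$ and $\langle A,\nabla Sv\rangle=\langle\Lambda S\Psi,v\rangle$. By (19) and (21),
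$$\langle\nabla\delta_0,v\rangle=\langle\nabla(S\varphi-\varphi+\mu\Lambda S\varphi),v\rangle+O(\beta\varepsilon\|v\|).$$
This proves (20). $\square$

**Lemma 6.** *If $w\in C_b^\infty$ satisfies the bounds (16), then $|\langle\nabla H_n,A\nabla w\rangle|\lesssim\sqrt\kappa L^2d\,\mu$.*

*Proof.* Extend all inner products bilinearly to complex-valued functions. Put $M=\sqrt\kappa L^2d$, and define the holomorphic function
$$b(z)=\langle\nabla(S_z\varphi-\varphi),A\nabla w\rangle,\qquad\operatorname{Re}z>0.$$
We claim that
$$|b(z)|\lesssim M|z|\qquad\text{for }|\arg z|\le\pi/8.\tag{22}$$

Assume the claim. Then $b(0+)=0$, and Cauchy's estimates give $|b'(t)|\lesssim M$ and $|b'''(t)|\lesssim M/t^2$ for $t>0$. By (14),
$$\langle\nabla H_n,A\nabla w\rangle=\int_0^{n\mu}b'(t)\,dt-\mu\sum_{i=1}^nb'(i\mu).$$
By the error formula for the trapezoidal rule on $[\mu,n\mu]$, the absolute value of this is at most
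$$2\mu\sup_{t>0}|b'(t)|+\frac{\mu^2}8\int_\mu^\infty|b'''(t)|\,dt\lesssim M\mu,$$
which is the Lemma.

It remains to prove (22). For $|z|\ge1/L$, it follows from (16) and the spectral bound $\|\nabla(S_z\varphi-\varphi)\|\lesssim\sqrt{|z|}\,\|\Lambda\varphi\|$.

For $|z|\le1/L$, write $y_z=S_z\Psi$ and $\partial_w=\nabla w\cdot\nabla$, so that $A\nabla w=\partial_wy_0$. By (19), it suffices to show
$$|\langle y_z-y_0,\partial_wy_0\rangle|\lesssim M|z|.\tag{23}$$

*An interpolation identity.* Put $g=\mathcal Lw$. For vector fields $y,y'$, integration by parts gives
$$\langle y,\partial_wy'\rangle+\langle\partial_wy,y'\rangle=-\langle g,y\cdot y'\rangle,\tag{24}$$
$$\Gamma(y,y'):=\langle\mathcal Ly,\partial_wy'\rangle+\langle\mathcal Ly',\partial_wy\rangle=\langle g,\nabla y:\nabla y'\rangle-2\langle\nabla y,(\nabla^2w)\nabla y'\rangle.\tag{25}$$
In particular, $|\Gamma(y,y')|\lesssim\sqrt\kappa\,\|\nabla y\|_4\|\nabla y'\|_4$. For $0<s<t$, (24) gives
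$$\frac d{ds}\langle y_{t-s},\partial_wy_s\rangle=-\Gamma(y_{t-s},y_s)-\langle g,y_{t-s}\cdot\mathcal Ly_s\rangle.$$
Integrate over $s$, use $\int_0^t\mathcal Ly_s\,ds=y_t-y_0$, and apply (24) to the pairs $(y_0,y_t)$ and $(y_0,y_0)$. The result is
$$2\langle y_t-y_0,\partial_wy_0\rangle=\int_0^t\Big[\Gamma(y_{t-s},y_s)+\langle g,(y_{t-s}-y_0)\cdot\mathcal Ly_s\rangle\Big]ds.\tag{26}$$

*Bounds at complex times.* We use two standard results.

- A symmetric Markov semigroup extends to a holomorphic semigroup of contractions on $L^4$ for $|\arg z|<\pi/4$ (Stein, 1970, Chapter III, Theorem 1 and its proof). By the Marcinkiewicz–Zygmund theorem, the same holds for $\mathbb C^d$-valued functions.
- Since $\|A\|_{\rm op}\le2L$, for $0<t\le1/L$ we have $|\nabla S_th|\lesssim S_t|\nabla h|$ and $|\nabla S_th|^2\lesssim t^{-1}S_t|h|^2$ (Bakry et al., 2014, Sections 3.2 and 4.7).

Let $X_t$ be the stationary diffusion with generator $\mathcal L$. For real $t\le2/L$,
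$$\|y_t-y_0\|_4\le2L\,(\mathbb E|X_t-X_0|^4)^{1/4}\lesssim L\big(t\|\Psi\|_4+\sqrt{dt}\big)\lesssim L\sqrt{dt}.$$
For $|\arg z|<\pi/4$ and $|z|\le2/L$, the average $\bar y=|z|^{-1}\int_0^{|z|}y_t\,dt$ therefore gives
$$\|y_z-y_0\|_4\le2\|y_0-\bar y\|_4+|z|\,\|\mathcal L\bar y\|_4\lesssim L\sqrt{d|z|}.$$
Now let $|\arg z|\le\pi/8$ and $|z|\le1/L$. Cauchy's estimate gives $\|\mathcal Ly_z\|_4\lesssim L\sqrt{d/|z|}$. With $t=|z|/4$ we have $|\arg(z-t)|<\pi/4$ and $y_z=y_t+S_t(y_{z-t}-y_0)$. The two gradient bounds then give $\|\nabla y_z\|_4\lesssim L\sqrt d$.

After the substitution $s=\theta t$, both sides of (26) thus extend holomorphically to this sector. They agree there, and so
$$|\langle y_z-y_0,\partial_wy_0\rangle|\lesssim|z|L^2d\int_0^1\Big(\sqrt\kappa+\sqrt{\tfrac{1-\theta}\theta}\Big)d\theta\lesssim M|z|.$$
This is (23). $\square$

## D Proof of Theorem 3

In this appendix, $\Psi$, $A$, $Q$ and $\mathcal L=\Delta+\Psi\cdot\nabla$ refer to the noise-free pdf $p$. Note that $\mathcal L\Psi=\nabla Q$. Asymptotic constants may depend on $p$.

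**The target.** Fix a non-zero $\chi\in C_c^\infty(\mathbb R)$ with $0\le\chi\le1/4$. Put
$$w(x)=\chi(x_1)^2,\qquad\psi(x)=\frac{\chi(x_1)}{N^2}\sum_{i=1}^d\cos(Nx_i),\qquad p(x)\propto e^{-|x|^2/2+\psi(x)}.$$
For fixed $d$ and $N\to\infty$, we have uniformly in $x$
$$\psi\to0,\qquad\nabla\psi\to0,\qquad A=-I-\chi(x_1)\operatorname{diag}(\cos Nx_i)+o(1).$$
Regard $w$ as a function of one variable, and let $Z\sim\mathcal N(0,1)$. By the Riemann–Lebesgue lemma,
$$p(|A|^2\mathcal Lw)\to d\,\mathbb E\big[(1+\tfrac12w(Z))(w''(Z)-Zw'(Z))\big]=-\frac d2\,\mathbb E\,w'(Z)^2.$$
We can therefore fix $N$ so that $-2I\preceq A\preceq-\frac12I$ and, for universal constants $c_1,C_1>0$,
$$|p(|A|^2\mathcal Lw)|\ge c_1d,\qquad\|\mathcal Lw\|_\infty\le C_1.\tag{27}$$

From now on $\mu\to0$, and all estimates are uniform in $0<t\le\tau\le\mu$. Corollary 1 gives $\operatorname{TV}(\pi^\tau,\pi^0)=O(\mu\tau)$.

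The pdf $p_t(y)$ is the pdf of $\mathcal N(0,(1+2t)I)$ multiplied by $(P_{t/(1+2t)}e^\psi)(y/(1+2t))$. Hence $\Psi_t(y)+y/(1+2t)$ and each of its derivatives are bounded uniformly in $t$, and they converge pointwise as $t\to0$. In particular, each moment of $\pi^\tau$ and $\pi^0$ is uniformly bounded.

**The bias of Oracle Langevin.** We use the Poisson equation method (Talay and Tubaro, 1990; Mattingly et al., 2010). Let $g$ range over a family of smooth functions for which each derivative has a common polynomial bound. By strong log-concavity, the derivatives of the diffusion flow decay exponentially. So
$$\zeta=-\int_0^\infty\big(e^{t\mathcal L}g-p(g)\big)dt$$
ranges over a family of the same kind, and $\mathcal L\zeta=g-p(g)$. Taylor expansion and stationarity give
$$0=\pi^0(K_0\zeta-\zeta)=\mu\,\pi^0(\mathcal L\zeta)+\mu^2\pi^0(\mathcal L_2\zeta)+O(\mu^3),$$
where $\mathcal L_2\zeta=\frac12\Psi^T(\nabla^2\zeta)\Psi+\Psi\cdot\nabla\Delta\zeta+\frac12\Delta^2\zeta$.

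This first shows that $\pi^0(g)-p(g)=O(\mu)$. Applying that bound to $\mathcal L_2\zeta$ then gives $\pi^0(g)-p(g)=-\mu\,p(\mathcal L_2\zeta)+O(\mu^2)$. By integration by parts,
$$p(\mathcal L_2\zeta)=\tfrac12\,p(\Psi\cdot\mathcal L\nabla\zeta)=\tfrac12\,p(\nabla Q\cdot\nabla\zeta)=-\tfrac12\operatorname{Cov}_p(Q,g).$$
Hölder's inequality and the moment bounds give $(\pi^\tau-\pi^0)(g)=O\big((\mu\tau)^{3/4}\big)=o(\mu)$. Thus
$$\pi^\tau(g)=p(g)+\tfrac\mu2\operatorname{Cov}_p(Q,g)+o(\mu).\tag{28}$$

**Comparison of the two limits.** Apply (9) with $f=w$, writing $V_t,W_t$ for the quantities (8) at noise level $t$. This gives
$$K_\tau w-K_0w=\int_0^\tau(2\mu g_t-\mu^2\tilde g_t)\,dt,\qquad g_t=P_t\operatorname{div}_{p_t}(A_tV_t),\quad\tilde g_t=P_t(A_t^2:W_t).$$
Both families satisfy the conditions for (28), and $p(g_t)=0$. Their pointwise limits are $\operatorname{div}_p(A\nabla w)$ and $A^2:\nabla^2w$. By stationarity and (28),
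$$(\pi^\tau-\pi^0)(K_0w-w)=-\pi^\tau(K_\tau w-K_0w)=\tau\mu^2\big[p(\nabla Q\cdot A\nabla w)+p(A^2:\nabla^2w)+o(1)\big].$$
By (25) with $q=p$ and $y=y'=\Psi$, the bracket equals $\frac12p(|A|^2\mathcal Lw)+o(1)$.

Finally, $(K_0w-w)/\mu\to\mathcal Lw$ uniformly. Indeed, $w$ is a compactly supported function of $x_1$, and the first component of $\Psi$ is $-x_1$ plus a bounded function. Taylor's formula handles bounded $x_1$, and a Gaussian tail bound handles large $|x_1|$. Since $\operatorname{TV}(\pi^\tau,\pi^0)=O(\mu\tau)$, we conclude that
$$(\pi^\tau-\pi^0)(\mathcal Lw)=\frac{\mu\sigma^2}4\big[p(|A|^2\mathcal Lw)+o(1)\big].$$
This agrees with the prediction (4), and together with (27) it proves the Theorem. $\square$
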